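# The error exponents of classical state discrimination with arbitrary composite i.i.d. hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite alphabet, the Stein, Chernoff and direct exponents for testing one closed set of distributions against another are those of the worst pair. Mosonyi, Szilágyi and Weiner showed that this fails for infinite classical systems. We determine these exponents, and the strong converse exponent, for i.i.d. samples from two arbitrary sets of probability measures on an arbitrary measurable space.

The main result is a dichotomy. Enlarge the two hypotheses by radii $a$ and $b$ in relative entropy. If the enlarged sets can be told apart with constant error from $k$ samples, then a majority vote over all $k$-element subsamples attains the exponents $a$ and $b$, at a cost of $O(k^2)$ extra samples. Otherwise no test on $n$ samples beats both exponents by more than $O(\sqrt{\log n/n})$. The constants depend only on $a$ and $b$.

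On standard Borel spaces we deduce that the Stein, Chernoff and direct exponents are limits of worst pairwise exponents over shrinking neighbourhoods of the hypotheses. We obtain single-copy expressions when the null hypothesis is weakly compact in $L^1$, and for permutation-invariant hypotheses on a countable alphabet. The general formulas involve U-statistics of unbounded order, and we show that no fixed order suffices.

## I. Introduction

Suppose that $n$ independent samples are drawn from an unknown probability measure (a classical *state*) on a measurable space $X$. One has to decide whether the state lies in a set $R$, the null hypothesis, or in a set $S$, the alternative. A *test* is a measurable function $T:X^n\to[0,1]$, the probability of deciding for $R$. Its worst-case errors are

$$\alpha_n(R|T):=\sup_{\rho\in R}\rho^{\otimes n}(1-T),\qquad \beta_n(S|T):=\sup_{\sigma\in S}\sigma^{\otimes n}(T).$$

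Their best rates of decay are described by the Stein exponent $\mathrm s$, the Chernoff exponent $\mathrm c$ and the direct exponents $\mathrm d_r$. Beyond the Stein exponent, the relevant quantity is the strong converse exponent $\mathrm{sc}_r$. For two single states, each $\mathrm e\in\{\mathrm s,\mathrm c,\mathrm d_r\}$ equals a divergence $E$. Hence

$$\mathrm e(R\|S)\le E(R\|S):=\inf_{\rho\in R,\ \sigma\in S}E(\rho\|\sigma).\tag{1}$$

The composite exponents are understood in several situations:

- For finite $X$ and closed hypotheses, Hoeffding's test [2] gives equality in (1).
- For convex hypotheses, optimal exponential rates go back to Birgé [3]. See [4] for an adversarial version.
- Hoeffding's test has extensions to general alphabets under topological conditions [5, 6].
- For one state against an arbitrary set, Degenne and Serré [7] recently identified the Stein exponent with a max–min rate and proved the strong converse. See [8] for related results on sequential tests.

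Mosonyi, Szilágyi and Weiner [1] showed that (1) can be strict for all three exponents, already for the uniform distribution on $[0,1]$ against countably many densities. They also found gaps for finitely many quantum states, using geometric means. They asked whether closedness and convexity restore equality in the classical case. Their method was developed in [9] into general upper bounds in terms of subnormalized states, whose tightness was left open. To our knowledge, the error trade-off for two arbitrary classical hypotheses has not been determined.

We determine it here, with no assumption on $X$, $R$ or $S$. Call two sets of states *distinguishable* if both worst-case errors can be made to tend to zero, at any speed. Let $B_a(R)$ be the set of states within relative entropy $a$ of $R$. Our main result implies the following.

> Type I exponent $r'$ and type II exponent $r$ are simultaneously achievable if and only if $B_a(R)$ and $B_b(S)$ are distinguishable for all $a<r'$ and $b<r$.

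Thus the whole trade-off reduces to the qualitative question studied in [10, 11, 12]. The pairwise bound (1) asks only that the two sets be disjoint.

Section II fixes the notation. Section III proves the criterion, with finite-sample bounds in both directions whose constants do not depend on the alphabet. It also gives variational formulas for the exponents. They are the finite-alphabet formulas, with the function $D(\cdot\|S)$ replaced by its polynomial minorants. In particular, the Chernoff exponent always exists as a limit, and Stein's lemma always has a strong converse.

Section IV compares the two sides of (1). On a standard Borel space every gap is a discontinuity of the pairwise exponent. This is false for quantum states, so the classical and quantum counterexamples of [1] have different causes. We then show that the classical version of the bound of [9] is tight when $R$ is weakly compact in $L^1$, but not in general. We also answer the question on closed convex sets of densities: equality holds for the Chernoff and direct exponents, and can fail for the Stein and strong converse exponents. Section V determines the strong converse exponent for arbitrary $R$ and $S$.

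Several ingredients come from earlier work. Lemma III.1 combines Csiszár's conditioning method [13] with the entropy increment argument of correlation rounding and finite de Finetti theorems [14, 15, 16]. For a fixed distribution, the asymptotic large deviations of U-statistics are known [17]; we need a bound that is uniform over distributions. The functional in Lemma III.2 is a form of Gurvits' capacity [18], and the proof uses geometric means, as in [1]. The test in Theorem IV.1 is a variant of empirical likelihood [19, 20].

## II. Background and preliminary results

### A. Mathematical background

Let $\mathcal S(X)$ be the set of states on $X$. Throughout, $R,S\subseteq\mathcal S(X)$ are non-empty. A *subnormalized state* is a positive measure of mass at most one. We write $\omega(f)$ for $\int f\,d\omega$, and $t_\pm:=\max\{\pm t,0\}$.

For a state $\omega$ and a subnormalized state $\sigma$, the relative entropy is $D(\omega\|\sigma):=\omega(L)$, where $L:=\log(d\omega/d\sigma)$. It is $+\infty$ if $\omega\not\ll\sigma$. We use freely the chain rule, data processing, joint convexity, Pinsker's inequality, and joint lower semicontinuity under setwise convergence. Put

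$$D(\omega\|R):=\inf_{\rho\in R}D(\omega\|\rho),\qquad B_a(R):=\{\omega\in\mathcal S(X):D(\omega\|R)\le a\}.$$

Suppose that $D(\omega\|\sigma)<\infty$. Then $e^{-L}\omega\le\sigma$, so $\omega(e^{-L})\le1$. For $M\ge0$ this gives

$$\omega(L_+)\le D(\omega\|\sigma)+\tfrac12,\qquad \omega(L_-^2)\le1,\qquad \omega\big((L_--M)_+\big)\le e^{-M}.\tag{2}$$

Hence the truncations $\ell:=\max\{L,-M\}$ and $\nu:=e^{-\ell}\omega$ satisfy

$$\nu\le\sigma,\qquad \nu\le e^M\omega,\qquad D(\omega\|\nu)=\omega(\ell)\le D(\omega\|\sigma)+e^{-M}.\tag{3}$$

If $\omega'$ is a state with $\omega\ge\lambda\omega'$ and $0<\lambda\le1$, the almost concavity of the relative entropy gives

$$\lambda D(\omega'\|\sigma)\le D(\omega\|\sigma)+h_2(\lambda),\tag{4}$$

where $h_2$ is the binary entropy.

A *polynomial* of degree at most $k$ is a function $\phi(\omega)=\omega^{\otimes k}(h)$ on $\mathcal S(X)$, with a bounded measurable *kernel* $h:X^k\to\mathbb R$. Polynomials form an algebra. For $n\ge k$, the U-statistic $U_nh(x)$ is the average of $h(x_{i_1},\dots,x_{i_k})$ over all tuples of distinct indices. By Hoeffding's variance bound [21],

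$$\omega^{\otimes n}\big((U_nh-\phi(\omega))^2\big)\le k\|h\|_\infty^2/n.\tag{5}$$

Averaging over all index tuples instead changes $U_nh$ by at most $k^2\|h\|_\infty/n$. We use (5) for both kinds of averages.

The next lemma is essentially due to Le Cam and Schwartz [11].

**Lemma II.1.** *For non-empty $A,B\subseteq\mathcal S(X)$ the following are equivalent.*

1. *Some test satisfies $\alpha_k(A|T)+\beta_k(B|T)<1$.*
2. *There is a finite tuple $F$ of polynomials such that $F(A)$ and $F(B)$ have positive Euclidean distance.*
3. *There are tests with $\alpha_n(A|T_n)\to0$ and $\beta_n(B|T_n)\to0$.*

**Proof.** Given 1, take $F(\omega)=\omega^{\otimes k}(T)$. Given 2, estimate $F$ by U-statistics and decide for the set whose image is nearer. By (5), both errors tend to zero. Clearly 3 implies 1. ∎

In this case $A$ and $B$ are called *distinguishable*. The empty set counts as distinguishable from every set.

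### B. Asymptotic binary state discrimination

We use the exponents as defined in [1]. A pair $(r,r')\in[0,\infty]^2$ is *achievable* if some sequence of tests satisfies

$$\liminf_n-\tfrac1n\log\beta_n(S|T_n)\ge r,\qquad \liminf_n-\tfrac1n\log\alpha_n(R|T_n)\ge r'.\tag{6}$$

By a diagonal argument, the set of achievable pairs is closed. Define

$$\mathrm d_r(R\|S):=\sup\{r':(r,r')\text{ is achievable}\},\qquad \mathrm c(R\|S):=\sup\{r:(r,r)\text{ is achievable}\}.$$

The Stein exponent $\mathrm s(R\|S)$ is the supremum of the $r$ for which the first condition in (6) can hold together with $\alpha_n(R|T_n)\to0$. The strong converse exponent $\mathrm{sc}_r(R\|S)$ is the infimum of $\limsup_n-\frac1n\log(1-\alpha_n(R|T_n))$ over the tests satisfying the first condition in (6). In $\mathrm d_r$ and $\mathrm{sc}_r$ we assume $0<r<\infty$.

The divergences $E$ belonging to $\mathrm s,\mathrm c,\mathrm d_r$ are $D$ and

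$$C(\rho\|\sigma):=\inf_\omega\max\{D(\omega\|\rho),D(\omega\|\sigma)\},\qquad H_r(\rho\|\sigma):=\inf\{D(\omega\|\rho):D(\omega\|\sigma)<r\}.$$

These are the variational forms of the Chernoff and Hoeffding divergences [2, 22], and we use them for subnormalized states as well. The strict inequality makes $H_r$ left-continuous in $r$, as $\mathrm d_r$ is.

We need a converse bound for two single states that is uniform in the states. Its proof is in Appendix A.

**Lemma II.2.** *For every $K>0$ there is a constant $C_K>0$ with the following property. Let $\omega,\rho,\sigma$ be states with $D(\omega\|\rho)\le a\le K$ and $D(\omega\|\sigma)\le b\le K$. Then every test on $n\ge2$ samples satisfies*

$$e^{na}\rho^{\otimes n}(1-T)+e^{nb}\sigma^{\otimes n}(T)\ge e^{-C_K\sqrt{n\log n}}.$$

## III. The Stein, Chernoff and direct exponents

### A. From polynomials to tests: A uniform Sanov bound

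**Lemma III.1.** *Let $h:X^k\to[0,1]$ be measurable, let $a>0$ and $0<\varepsilon\le1$, and put $m:=k\lceil2ka/\varepsilon^2\rceil$. Let $\rho$ be a state such that $\omega^{\otimes k}(h)\le t$ whenever $D(\omega\|\rho)\le a$. Then for all $n\ge k$,*

$$\rho^{\otimes n}(U_nh\ge t+\varepsilon)\le\frac2\varepsilon\,e^{-(n-m)a}.$$

**Proof.** Suppose, to the contrary, that the probability is $e^{-K}$ with

$$K+\log(2/\varepsilon)<(n-m)a.\tag{7}$$

Then $n>m$. Let $\Omega$ be $\rho^{\otimes n}$ conditioned on the event. Its density $f\le e^K$ is symmetric. Let $f_j$ be the density of its first $j$ coordinates, with $f_0=1$.

For $x\in X^j$ with $f_j(x)>0$, let $\Omega_x$ be the law with density $f(x,\cdot)/f_j(x)$ with respect to $\rho^{\otimes(n-j)}$. It is exchangeable. Write $\Omega_{x,i}$ for its marginal on $i$ coordinates, and $\omega_x:=\Omega_{x,1}$. Then

$$D(\Omega_{x,i}\|\rho^{\otimes i})=D(\Omega_{x,i}\|\omega_x^{\otimes i})+iD(\omega_x\|\rho).\tag{8}$$

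Let $\mathbb E_j$ denote expectation over the first $j$ coordinates under $\Omega$, and put $d_j:=\mathbb E_jD(\omega_x\|\rho)$. The chain rule and (8) give

$$\sum_{j=0}^{n-1}d_j=K,\qquad \mathbb E_jD(\Omega_{x,i}\|\omega_x^{\otimes i})=\sum_{s=0}^{i-1}(d_{j+s}-d_j).$$

The case $i=2$ shows that $d_j$ is non-decreasing. Hence $d_m\le K/(n-m)<a$. Therefore some $j\in\{0,k,\dots,m-k\}$ satisfies $d_{j+k}-d_j\le ak/m$. For this $j$,

$$\mathbb E_jD(\Omega_{x,k}\|\omega_x^{\otimes k})\le ak^2/m\le\varepsilon^2/2.$$

By exchangeability, $\mathbb E_j\Omega_{x,k}(h)=\Omega(U_nh)\ge t+\varepsilon$. The inequalities of Pinsker and Jensen now give

$$\mathbb E_j\,\omega_x^{\otimes k}(h)\ge t+\varepsilon/2.\tag{9}$$

If $f_j(x)\ge\varepsilon/2$, the density of $\Omega_x$ is at most $2e^K/\varepsilon$. Then (8) with $i=n-j$, together with (7), gives $D(\omega_x\|\rho)\le a$. Thus $\omega_x^{\otimes k}(h)\le t$ for these $x$. The remaining $x$ have $\Omega$-probability less than $\varepsilon/2$. Since $t\ge0$ and $h\le1$, this contradicts (9). ∎

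### B. From tests to polynomials: Geometric averaging

Let $T:X^n\to[\gamma,1]$ be a test that is symmetric in its arguments, with $\gamma>0$. Define

$$G_T(\omega):=\inf_{\sigma\in\mathcal S(X)}\Big\{D(\omega\|\sigma)+\frac1n\log\sigma^{\otimes n}(T)\Big\}.\tag{10}$$

Directly from the definition,

$$\tfrac1n\log\gamma\le G_T\le0,\qquad G_T(\omega)\le D(\omega\|S)+\tfrac1n\log\beta_n(S|T).\tag{11}$$

The function $D(\cdot\|S)$ cannot in general be estimated from samples. The next lemma shows that $G_T$ can.

**Lemma III.2.** *$G_T$ is a uniform limit of polynomials on $\mathcal S(X)$.*

**Proof.** *Step 1: bounded densities suffice.* For bounded measurable $u$, let

$$F_\omega(u):=\tfrac1n\log\,(e^u\omega)^{\otimes n}(T)-\omega(u).$$

This is the expression in (10) at $\sigma=e^u\omega/\omega(e^u)$. Hence $G^M(\omega):=\inf_{|u|\le M}F_\omega(u)\ge G_T(\omega)$.

Conversely, let $D(\omega\|\sigma)<\infty$. Take $\ell$ from (3) and put $u:=-\min\{\ell,M\}$. Then $e^u\omega\le\sigma+e^{-M}\omega$, so

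$$F_\omega(u)\le\tfrac1n\log\big(\sigma^{\otimes n}(T)+(1+e^{-M})^n-1\big)+D(\omega\|\sigma)+e^{-M}.$$

Since $\sigma^{\otimes n}(T)\ge\gamma$, it follows that $G^M\to G_T$ uniformly. It remains to approximate $G^M$ for fixed $M$.

*Step 2: the same problem on a sample.* For $x\in X^N$ and $v\in\mathbb R^N$, put

$$F_x(v):=\frac1n\log\Big(N^{-n}\sum_{i_1,\dots,i_n}T(x_{i_1},\dots,x_{i_n})\,e^{v_{i_1}+\dots+v_{i_n}}\Big)-\frac1N\sum_iv_i.$$

This is smooth and convex in $v$. The function $h(x):=\min_{v\in[-M,M]^N}F_x(v)$ is bounded and measurable. We show that $\omega^{\otimes N}(h)=G^M(\omega)+O(N^{-1/2})$. Here and below, implied constants depend only on $n,\gamma,M$, and $x$ has law $\omega^{\otimes N}$.

For $|u|\le M$, write $u_x:=(u(x_i))_{i\le N}$ and

$$\xi_u(y):=\frac{e^{u(y)}\,(e^u\omega)^{\otimes(n-1)}(T(y,\cdot))}{(e^u\omega)^{\otimes n}(T)}-1.$$

By the symmetry of $T$, the quantity $N\partial_iF_x(u_x)$ is $\xi_u(x_i)$ with $\omega$ replaced by the empirical measure of $x$. All the integrals involved are bounded above and bounded away from zero. Apply (5), conditionally on $x_i$ in the case of the numerator. This gives

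$$\mathbb E|F_x(u_x)-F_\omega(u)|=O(N^{-1/2}),\qquad \mathbb E|N\partial_iF_x(u_x)-\xi_u(x_i)|=O(N^{-1/2}).\tag{12}$$

The first estimate implies $\omega^{\otimes N}(h)\le G^M(\omega)+O(N^{-1/2})$.

*Step 3: the reverse inequality.* Using a countable dense subset of $[-M,M]^N$, choose a measurable $v(x)$ in this cube with $F_x(v(x))\le h(x)+1/N$. Define

$$u(y):=\frac1N\sum_i\mathbb E[v_i(x)\mid x_i=y].$$

Thus $e^{u(y)}$ is the geometric mean of the weights given to the point $y$, and $|u|\le M$. By convexity,

$$F_x(v(x))\ge F_x(u_x)+\sum_i\partial_iF_x(u_x)\,\big(v_i(x)-u(x_i)\big).$$

Take expectations. By (12), we may replace $\partial_iF_x(u_x)$ by $\xi_u(x_i)/N$ at a cost $O(N^{-1/2})$. The sum then has expectation zero, by the definition of $u$. Hence

$$\omega^{\otimes N}(h)\ge F_\omega(u)-O(N^{-1/2})\ge G^M(\omega)-O(N^{-1/2}).\qquad∎$$

### C. Arbitrary hypotheses: The exact trade-off

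**Theorem III.3.** *Let $X$ be any measurable space, let $R,S\subseteq\mathcal S(X)$ be non-empty, and let $a,b\in[0,\infty)$.*

1. *Suppose that $B_a(R)$ and $B_b(S)$ are distinguishable. Let $h$ be a test on $k$ samples with $\alpha_k(B_a(R)|h)\le\frac14$ and $\beta_k(B_b(S)|h)\le\frac14$. Put $m:=k\lceil32k\max\{a,b\}\rceil$. For all $n\ge k$, the test $T_n:=\mathbf 1\{U_nh\ge\frac12\}$ satisfies*
$$\alpha_n(R|T_n)\le8e^{-(n-m)a},\qquad \beta_n(S|T_n)\le8e^{-(n-m)b}.$$
2. *Suppose that they are not distinguishable. Then every test on $n\ge2$ samples satisfies*
$$e^{na}\alpha_n(R|T)+e^{nb}\beta_n(S|T)\ge e^{-\kappa\sqrt{n\log n}},$$
*where $\kappa$ depends only on an upper bound for $a$ and $b$.*

**Proof.** For part 1, apply Lemma III.1 with $t=\varepsilon=\frac14$, first to $1-h$ and each $\rho\in R$, then to $h$ and each $\sigma\in S$. The bound for a radius equal to zero is trivial.

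For part 2, fix $K\ge\max\{a,b\}+1$ and put $\delta:=e^{-C_K\sqrt{n\log n}}$. Choose $n_0\ge2$, depending only on $K$, such that $e^{-n}\le\delta/16$ for $n\ge n_0$. Suppose that a test on $n\ge n_0$ samples satisfies $e^{na}\alpha_n+e^{nb}\beta_n\le\delta/16$. Symmetrize it, and take its maximum with $e^{-nK}$. The resulting test $T$ satisfies

$$e^{na}\alpha_n(R|T)\le\delta/16,\qquad e^{nb}\beta_n(S|T)\le\delta/8.$$

By (11), $e^{nG_T}\le\delta/8$ on $B_b(S)$.

Now let $\omega\in B_a(R)$, and choose $\rho\in R$ with $D(\omega\|\rho)\le a+1/n$. For a state $\sigma$ with $D(\omega\|\sigma)\le K$, Lemma II.2 gives

$$e^{nD(\omega\|\sigma)}\sigma^{\otimes n}(T)\ge\delta-e\delta/16\ge\delta/2.$$

If $D(\omega\|\sigma)>K$, the left side is at least $1$, because $T\ge e^{-nK}$. Thus $e^{nG_T}\ge\delta/2$ on $B_a(R)$.

By Lemma III.2, some polynomial separates $B_a(R)$ and $B_b(S)$ by a positive margin. This contradicts the assumption, and proves part 2 for $n\ge n_0$. A test on fewer samples is also a test on $n_0$ samples, so the remaining cases follow after enlarging $\kappa$. ∎

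Let $\Phi(S)$ be the set of polynomials $\phi$ such that $\phi(\omega)\le D(\omega\|S)$ for every state $\omega$.

**Theorem III.4.** *For any $X$ and any non-empty $R,S\subseteq\mathcal S(X)$, the following hold.*

1. *A pair $(r,r')\in(0,\infty]^2$ is achievable if and only if $B_a(R)$ and $B_b(S)$ are distinguishable for all $0\le a<r'$ and $0\le b<r$.*
2. *Let $p_n:=\inf_T\{\alpha_n(R|T)+\beta_n(S|T)\}$. Then $-\frac1n\log p_n$ converges to $\mathrm c:=\mathrm c(R\|S)$. If $\mathrm c<\infty$, then $p_n\ge e^{-n\mathrm c-\kappa\sqrt{n\log n}}$ for all $n\ge2$, with $\kappa$ depending only on $\mathrm c$.*
3. *If $\liminf_n-\frac1n\log\beta_n(S|T_n)>\mathrm s(R\|S)$, then $\alpha_n(R|T_n)\to1$.*
4. *The exponents are*
$$\begin{aligned}
\mathrm s(R\|S)&=\sup_{\phi\in\Phi(S)}\ \inf_{\rho\in R}\phi(\rho),\\
\mathrm c(R\|S)&=\sup_{\phi\in\Phi(S)}\ \inf_\omega\max\{D(\omega\|R),\phi(\omega)\},\\
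\mathrm d_r(R\|S)&=\lim_{b\nearrow r}\ \sup_{\phi\in\Phi(S)}\ \inf\{D(\omega\|R):\phi(\omega)\le b\}.
\end{aligned}$$

**Proof.** Part 1 follows from Theorem III.3 and the closedness of the achievable set. In particular, with $\sup\emptyset:=0$,

$$\mathrm c(R\|S)=\sup\{a\ge0:B_a(R)\text{ and }B_a(S)\text{ are distinguishable}\}.\tag{13}$$

Part 2 follows by letting $a=b\searrow\mathrm c$ in part 2 of Theorem III.3. It is immediate if $\mathrm c=\infty$.

We prove part 3 together with

$$\mathrm s(R\|S)=\sup\{b\ge0:R\text{ and }B_b(S)\text{ are distinguishable}\}.\tag{14}$$

Suppose that $R$ and $B_b(S)$ are distinguishable. By Pinsker's inequality, so are $B_a(R)$ and $B_b(S)$ for some $a>0$. Theorem III.3 then gives $\mathrm s(R\|S)\ge b$.

Suppose instead that they are not distinguishable. Let $b'>b$, and let $T_n$ be tests with $e^{nb'}\beta_n(S|T_n)\to0$. By Lemma II.1, there are $\rho_j\in R$ and $\omega_j\in B_b(S)$ with

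$$|\rho_j^{\otimes n}(T_n)-\omega_j^{\otimes n}(T_n)|\le1/j\qquad(n\le j).$$

Choose $\sigma_j\in S$ with $D(\omega_j\|\sigma_j)\le b+1/j$. Let $\pi_j$ be the law of $\log(d\omega_j/d\sigma_j)$ under $\omega_j$. By (2), these laws have bounded first absolute moments and uniformly integrable negative parts. So a subsequence converges weakly to an integrable law $\pi$ with mean at most $b$. A change of measure gives

$$\omega_j^{\otimes n}(T_n)\le e^{nb'}\beta_n(S|T_n)+\pi_j^{*n}([nb',\infty)).$$

For fixed $n$, let $j\to\infty$ along the subsequence. Since the half-line is closed,

$$1-\alpha_n(R|T_n)\le e^{nb'}\beta_n(S|T_n)+\pi^{*n}([nb',\infty)).$$

The right side tends to zero by the law of large numbers. This proves (14) and part 3.

For part 4, let $A$ be a non-empty set of states and $b\ge0$. We make two observations.

- If $\inf_A\phi>b$ for some $\phi\in\Phi(S)$, then $A$ and $B_b(S)$ are distinguishable, since $\phi\le b$ on $B_b(S)$.
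- If $A$ and $B_b(S)$ are distinguishable, then $\sup_{\phi\in\Phi(S)}\inf_A\phi\ge b$. Indeed, take a test $h$ with both errors at most $\varepsilon$, and put $\phi(\omega):=b(\omega^{\otimes k}(h)-\varepsilon)$. This is at most $0$ on $B_b(S)$ and at most $b$ elsewhere, so $\phi\in\Phi(S)$. On $A$ it is at least $b(1-2\varepsilon)$.

With $A=R$, these turn (14) into the first formula. With $A=B_a(R)$, they turn (13) into the second. In the third formula, the infimum is at least $a$ if $\phi>b$ on $B_a(R)$, and at most $a$ otherwise. So it follows in the same way from part 1. ∎

## IV. Comparison with the worst pairwise exponents

### A. Standard Borel spaces: Every gap is a discontinuity

Call $R'\subseteq\mathcal S(X)$ a *neighbourhood* of $R$ if $R$ is distinguishable from $\mathcal S(X)\setminus R'$. For example, $\{\rho:\rho^{\otimes n}(1-T)\le t\}$ is a neighbourhood of $R$ whenever $t>\alpha_n(R|T)$.

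**Theorem IV.1.** *Let $X$ be a standard Borel space. With the suprema taken over all neighbourhoods $R'$ of $R$ and $S'$ of $S$,*

$$\mathrm s(R\|S)=\sup D(R'\|S'),\qquad \mathrm c(R\|S)=\sup C(R'\|S'),\qquad \mathrm d_r(R\|S)=\lim_{b\nearrow r}\sup H_b(R'\|S').$$

*In particular, $E(R'\|S')\le\mathrm e(R\|S)\le E(R\|S)$ for all such neighbourhoods and all three exponents.*

**Proof.** Fix finite radii $0\le a<a'$ and $0\le b<b'$.

*Step 1. If $B_{a'}(R)$ and $B_{b'}(S)$ are distinguishable, then $B_a(R')\cap B_b(S')=\emptyset$ for suitable neighbourhoods.*

Take the tests $T_n$ of Theorem III.3 for the radii $a',b'$. Put

$$R':=\{\rho:\rho^{\otimes n}(1-T_n)\le16e^{-(n-m)a'}\},\qquad S':=\{\sigma:\sigma^{\otimes n}(T_n)\le16e^{-(n-m)b'}\}.$$

For large $n$, a common point of $B_a(R')$ and $B_b(S')$ would contradict Lemma II.2, applied with the radii $(a+a')/2$ and $(b+b')/2$.

*Step 2. If $B_{a'}(R')\cap B_{b'}(S')=\emptyset$ for some neighbourhoods, then $B_a(R)$ and $B_b(S)$ are distinguishable.*

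Choose a polynomial $f$ with $f\le\frac14$ on $R$ and $f\ge\frac34$ outside $R'$. Fix $a_1\in(a,a')$ and a small $\eta>0$. Let $\mathcal E\subseteq X^N$ consist of those $x$ for which there exist a set $I\subseteq\{1,\dots,N\}$, a point $y\in X^N$ and a probability vector $(p,q)\in\mathbb R^{2N}$ such that

$$|I|\ge(1-\eta)N,\qquad D(u_I\|p)\le a_1,\qquad f\Big(\sum_i p_i\delta_{x_i}+\sum_i q_i\delta_{y_i}\Big)\le\tfrac12.\tag{15}$$

Here $u_I$ is the uniform distribution on $I$. Define $\mathcal E'$ in the same way from $S$, $S'$ and some $b_1\in(b,b')$. Both sets are analytic, being projections of Borel sets.

They are disjoint if $\eta$ is small enough. Suppose that $x$ lies in both, with index sets $I$ and $I'$, and put $J:=I\cap I'$. Then $u_I\ge(1-2\eta)u_J$, so (4) gives

$$D(u_J\|p)\le\frac{a_1+h_2(2\eta)}{1-2\eta}\le a'.$$

The state in (15) belongs to $R'$. By data processing, the empirical measure of $(x_i)_{i\in J}$ lies in $B_{a'}(R')$. In the same way it lies in $B_{b'}(S')$, a contradiction. By Lusin's separation theorem [23, Theorem 14.7], there is a Borel set $\mathcal B\supseteq\mathcal E$ disjoint from $\mathcal E'$.

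We show that $\omega^{\otimes N}(\mathcal B)\to1$ uniformly over $\omega\in B_a(R)$. Choose $\rho\in R$ with $D(\omega\|\rho)\le a+e^{-M}$. Take $\ell$ and $\nu\le\rho$ from (3), and let $A:=\{\ell\le M\}$. By (2), $\omega(A)\ge1-(a+2)/M$. By (3) and (4), we can fix $M$, depending only on $a,a_1,\eta$, such that

$$\omega(A)\ge1-\eta/2,\qquad D\big(\omega(\cdot|A)\,\|\,\nu\big)\le(a+a_1)/2.$$

Write $\rho=\nu+\lambda\tau$, with $\tau$ a state and $\lambda\in[0,1]$. Draw $x\sim\omega^{\otimes N}$ and $y\sim\tau^{\otimes N}$ independently, and put

$$I:=\{i:x_i\in A\},\qquad p_i:=\frac{e^{-\ell(x_i)}}{NZ},\qquad q_i:=\frac\lambda{NZ},$$

where $Z$ normalizes $(p,q)$. The random measures $e^{-\ell(x_i)}\delta_{x_i}+\lambda\delta_{y_i}$ are i.i.d., with mean $\rho$ and mass at most $e^M+1$. Apply (5) to the pairs $(x_i,y_i)$. In probability, uniformly in $\omega$, we get $Z\to1$ and $|I|/N\to\omega(A)$. The value of $f$ in (15) tends to $f(\rho)$ in the same sense, and

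$$D(u_I\|p)=\log\frac{NZ}{|I|}+\frac1{|I|}\sum_{i\in I}\ell(x_i)\longrightarrow D\big(\omega(\cdot|A)\,\|\,\nu\big).$$

So (15) holds with probability tending to one. By the same argument, $\omega^{\otimes N}(\mathcal B)\to0$ uniformly on $B_b(S)$. This completes Step 2.

*Step 3.* The formulas for $\mathrm c$ and $\mathrm d_r$ follow from the two steps and part 1 of Theorem III.4.

If $b<D(R'\|S')$, then $B_b(S)$ misses $R'$, so $\mathrm s(R\|S)\ge b$ by (14). Conversely, let $b<\mathrm s(R\|S)$. As in the proof of (14), $B_{a'}(R)$ and $B_{b'}(S)$ are distinguishable for some $a'>0$ and $b'>b$. Step 1 with $a=0$ then gives neighbourhoods with $D(R'\|S')\ge b$. ∎

**Remark IV.2.** The analogous statement for quantum states is false. For finite hypotheses in finite dimension, trace-norm enlargements are neighbourhoods, and $D$ and $C$ are lower semicontinuous. The suprema therefore equal the pairwise exponents. In the quantum examples of [1], the composite exponents are strictly smaller.

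The next corollary applies to every polynomial $\theta$, such as Kendall's tau, the collision probability or a subgraph density. It needs neither convexity nor compactness.

**Corollary IV.3.** *Let $X$ be standard Borel. Suppose that $\theta:\mathcal S(X)\to\mathbb R$ has estimators that are consistent uniformly on $\mathcal S(X)$. For $t\ge0$, let $R_t:=\{\theta\le u+t\}$ and $S_t:=\{\theta\ge v-t\}$, with $R_0,S_0$ non-empty. For each fixed $\mathrm e\in\{\mathrm s,\mathrm c,\mathrm d_r\}$, we have $\mathrm e(R_t\|S_t)=E(R_t\|S_t)$ for all but countably many $t$.*

**Proof.** For $t'>t$, the sets $R_{t'},S_{t'}$ are neighbourhoods of $R_t,S_t$. So equality holds wherever the monotone function $t\mapsto E(R_t\|S_t)$ is right-continuous. ∎

**Corollary IV.4.** *Let $X=\mathbb N$, and let $R$ and $S$ be invariant under permutations of $\mathbb N$. Let $R^\varepsilon$ consist of the states within distance $\varepsilon$ of $R$ in the norm $\sup_x|\rho(x)|$, and define $S^\varepsilon$ likewise. Then each supremum in Theorem IV.1 can be replaced by the limit along $(R^\varepsilon,S^\varepsilon)$ as $\varepsilon\searrow0$. For instance,*

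$$\mathrm c(R\|S)=\lim_{\varepsilon\searrow0}C(R^\varepsilon\|S^\varepsilon).$$

**Proof.** The empirical distribution has mean squared $\ell^2$ error at most $1/n$. Hence $R^\varepsilon$ and $S^\varepsilon$ are neighbourhoods. It remains to choose the neighbourhoods in Step 1 so that they contain $R^\varepsilon$ and $S^\varepsilon$ for some $\varepsilon>0$.

The sets $B_{a'}(R)$ and $B_{b'}(S)$ are invariant. Average the test $h$ of Theorem III.3 over the permutations of $\{1,\dots,N\}$, and take a pointwise subsequential limit as $N\to\infty$. The errors remain at most $\frac14$. The new $h$, and hence $T_n$, depends only on which samples coincide.

By inclusion–exclusion, $\rho^{\otimes n}(T_n)$ is then an ordinary polynomial in the sums $\sum_x\rho(x)^j$ with $2\le j\le n$. These sums are $2j$-Lipschitz for the supremum norm, which gives the required inclusions. ∎

### B. A weakly compact null hypothesis: The subnormalized bound is tight

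Following [9], let $\mathcal C(S)$ be the set of subnormalized states $\sigma$ such that $\sigma^{\otimes n}(T)\le\beta_n(S|T)$ for all $n$ and all tests $T$. It contains $S$ and the geometric means of its elements.

**Theorem IV.5.** *Let $X$ be any measurable space with a $\sigma$-finite measure $\mu$, and let $R$ be a weakly compact set of densities in $L^1(\mu)$. For every non-empty $S\subseteq\mathcal S(X)$ and each $\mathrm e\in\{\mathrm s,\mathrm c,\mathrm d_r\}$,*

$$\mathrm e(R\|S)=E(R\,\|\,\mathcal C(S)).$$

*If $S$ is also a weakly compact subset of $L^1(\mu)$, then $\mathrm e(R\|S)=E(R\|S)$.*

**Proof.** Given $\sigma\in\mathcal C(S)$, put its missing mass on a new point, and let tests vanish on samples containing that point. The simple hypothesis case then gives $\mathrm e(R\|S)\le E(R\|\sigma)$.

For the reverse inequality, suppose that $B_a(R)$ and $B_b(S)$ are not distinguishable. By Theorem III.4 and (14), and since $B_0(R)=R$, it suffices to find $\omega\in B_a(R)$ with $D(\omega\|\mathcal C(S))\le b$.

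We may take $\mu$ to be a probability measure. By the Dunford–Pettis theorem, $R$ is uniformly integrable. So is $B_a(R)$, by the data processing bound

$$\omega(A)\log(1/\rho(A))\le D(\omega\|\rho)+\log2.$$

By lower semicontinuity and the compactness of $R$, the set $B_a(R)$ is weakly closed, hence weakly compact. Polynomials are weakly continuous on it. This is clear for kernels that are finite sums of products. It extends to all kernels by approximation, because the tensor powers are uniformly integrable too.

By Lemma II.1 and compactness, there are now a state $\omega\in B_a(R)$ and a net $\omega_j\in B_b(S)$ such that $\phi(\omega_j)\to\phi(\omega)$ for every polynomial $\phi$. If $S$ is weakly compact, then $\omega\in B_b(S)$, which proves the last assertion.

In general, fix $M$ and choose $\sigma_j\in S$ with $D(\omega_j\|\sigma_j)\le b+e^{-M}$. By (3), there are measures $\nu_j$ with

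$$\nu_j\le\sigma_j,\qquad \nu_j\le e^M\omega_j,\qquad D(\omega_j\|\nu_j)\le b+2e^{-M}.$$

By Tychonoff's theorem, a subnet converges setwise to a finitely additive $\nu\le e^M\omega$. The domination makes $\nu$ countably additive.

Clearly $\nu_j^{\otimes n}\to\nu^{\otimes n}$ on finite unions of rectangles. Every measurable $A\subseteq X^n$ is approximated in $\omega^{\otimes n}$-measure by such a union $A'$, and

$$\limsup_j\nu_j^{\otimes n}(A\triangle A')\le e^{nM}\lim_j\omega_j^{\otimes n}(A\triangle A')=e^{nM}\omega^{\otimes n}(A\triangle A').$$

Hence $\nu_j^{\otimes n}\to\nu^{\otimes n}$ setwise, and so $\nu\in\mathcal C(S)$. Lower semicontinuity gives $D(\omega\|\nu)\le b+2e^{-M}$. Let $M\to\infty$. ∎

The theorem covers every finite null hypothesis. In the classical example of [1], the alternative densities are bounded and converge weakly to the null density. The null state therefore lies in $\mathcal C(S)$, which explains why the three exponents vanish there.

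### C. Closed convex hypotheses: The answer depends on the exponent

The first part of the next statement is in essence classical (cf. [3]). We include it to give a complete answer to the question in [1].

**Proposition IV.6.** *If $R$ and $S$ are convex sets of densities with respect to a $\sigma$-finite measure, then $\mathrm c(R\|S)=C(R\|S)$ and $\mathrm d_r(R\|S)=H_r(R\|S)$ for all $r>0$. On the other hand, there are norm-closed convex $R,S$ on a countable set for which*

$$\mathrm s(R\|S)=0,\qquad D(R\|S)=\infty,\qquad \mathrm{sc}_r(R\|S)=r,\qquad \sup_{\rho\in R,\,\sigma\in S}\mathrm{sc}_r(\rho\|\sigma)=0.$$

**Proof.** The sets $B_a(R)$ and $B_b(S)$ are convex subsets of $L^1$. If they are not distinguishable, their $L^1$ distance is zero, by the Hahn–Banach theorem. Take nearby $\omega\in B_a(R)$ and $\omega'\in B_b(S)$, and normalize $\min\{\omega,\omega'\}$. By (4), this yields a point of $B_{a'}(R)\cap B_{b'}(S)$ for any prescribed $a'>a$ and $b'>b$. Theorem III.4 now gives the two equalities.

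For the example, take $X=\{1,2,\dots\}\times\{0,1\}$ and

$$\rho_j:=(1-2^{-j})\delta_{(j,0)}+2^{-j}\delta_{(j,1)},\qquad \sigma_j:=\delta_{(j,0)}.$$

Let $R$ and $S$ consist of all countable mixtures of the $\rho_j$ and of the $\sigma_j$, respectively. Both sets are closed and convex. Each $\rho\in R$ charges a set that is null for all of $S$, which gives the pairwise values.

Since $\|\rho_j-\sigma_j\|_1\to0$, every test satisfies $1-\alpha_n(R|T)\le\beta_n(S|T)$. Constant tests attain equality. This gives the composite values. ∎

### D. General hypotheses: Simpler formulas may fail

**Example IV.7 (no fixed degree suffices).** Let $\lambda$ be the uniform state on $X=\mathbb R/\mathbb Z$, and fix $k\ge2$. The points of $X^{k+1}$ satisfying a non-trivial integer linear relation form a null set. Cover it by an open set $O$ of measure at most $e^{-(k+1)}$. Let

$$S:=\{\sigma\in\mathcal S(X):\ \sigma\ll\lambda,\ \sigma^{\otimes(k+1)}(O)=1\}.$$

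Split the sample into blocks of length $k+1$, and accept $\lambda$ if some block lies outside $O$. This test shows that $\mathrm s(\lambda\|S)=\infty$ and $\mathrm c(\lambda\|S)\ge1$.

Now take independent uniform $c_0,\dots,c_{k-1}\in X$, and put $z_i:=\sum_ji^jc_j$ for $1\le i\le N$. Any $k$ of the $z_i$ with distinct indices are independent and uniform, because the Vandermonde matrix is non-singular. Any $k+1$ of them satisfy an integer relation.

Let $\sigma$ be the empirical measure of the $z_i$, convolved with the uniform measure on $[-\eta,\eta]$. By compactness, we can choose $\eta>0$ independently of the $c_j$ so that $\sigma\in S$. Then $\mathbb E\,\sigma^{\otimes k}$ is within $k^2/N$ of $\lambda^{\otimes k}$ in total variation.

It follows that $\phi(\lambda)\le0$ for every $\phi\in\Phi(S)$ of degree at most $k$. Restricted to such $\phi$, all three formulas in Theorem III.4 give zero.

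**Example IV.8 (the subnormalized bound is not always tight).** On $\mathbb N$, let $R$ consist of the uniform states on sets of size $2^j$ with $j$ even. Let $S$ be defined likewise with $j$ odd. The sets $R^\varepsilon$ and $S^\varepsilon$ meet for every $\varepsilon>0$, so $\mathrm c(R\|S)=0$ by Corollary IV.4.

Let $\nu\in\mathcal C(R)$, let $A$ be a finite subset of its support, and let $x\in A$. Let $N_A$ be the smallest size allowed in $R$ with $N_A\ge|A|$. Test on the single sequence that lists $A$ and then repeats $x$. Letting its length grow gives $\nu(x)\le1/N_A$.

So $\nu$ has finite support and lies below an element of $R$. The same holds for $S$. All pairs in $R\times S$ have total variation distance at least $\frac12$. By Pinsker's inequality,

$$C(\mathcal C(R)\|\mathcal C(S))=C(R\|S)\ge\tfrac18>\mathrm c(R\|S).$$

## V. The strong converse exponent

The strong converse exponent need not be that of a worst pair, even for three coins [1]. It does, however, keep the variational form found by Han and Kobayashi [24] for single states.

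**Theorem V.1.** *For any measurable space $X$, any non-empty $R,S\subseteq\mathcal S(X)$ and $0<r<\infty$,*

$$\mathrm{sc}_r(R\|S)=\inf_{\phi\in\Phi(S)}\ \sup_{\rho\in R}\ \inf_{\omega}\big\{D(\omega\|\rho)+(r-\phi(\omega))_+\big\}.$$

**Proof.** *Achievability.* Let $\phi\in\Phi(S)$ have kernel $h$ on $X^k$, and put

$$T_n:=\exp\big(-n(r-U_nh)_+\big).$$

For $\sigma\in S$ and $t>0$, the condition $D(\omega\|\sigma)\le t$ implies $\phi(\omega)\le t$. Apply Lemma III.1 to an affine rescaling of $h$. For fixed $t$ and small $\varepsilon>0$, it gives

$$\sigma^{\otimes n}(U_nh\ge t+\varepsilon)=O(e^{-nt}),$$

uniformly in $\sigma\in S$. Sum over the finitely many values $t=\varepsilon,2\varepsilon,\dots$ up to $\|h\|_\infty$. This yields

$$\beta_n(S|T_n)\le e^{-nr}\sup_{\sigma\in S}\sigma^{\otimes n}(e^{nU_nh})=O(e^{-n(r-2\varepsilon)}).$$

As $\varepsilon$ is arbitrary, the type II exponent is at least $r$.

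For all states $\rho$ and $\omega$, the Gibbs variational inequality and (5) give

$$\begin{aligned}-\tfrac1n\log\rho^{\otimes n}(T_n)&\le D(\omega\|\rho)+\omega^{\otimes n}\big((r-U_nh)_+\big)\\&\le D(\omega\|\rho)+(r-\phi(\omega))_++\|h\|_\infty\sqrt{k/n}.\end{aligned}$$

Take the infimum over $\omega$ and then the supremum over $\rho\in R$. This proves "$\le$".

*Converse.* Let $T_n$ have type II exponent at least $r$, and put $s_n:=-\frac1n\log(1-\alpha_n(R|T_n))$. Fix $0<b<r$, and take $n$ so large that $\beta_n(S|T_n)\le e^{-nb}$. Let $T$ be the maximum of $e^{-nb}$ and the symmetrization of $T_n$. Then $\beta_n(S|T)\le2e^{-nb}$. By (11) and Lemma III.2, and since $\log2<1$, there is a $\phi\in\Phi(S)$ with

$$\phi\ge G_T+b-1/n.$$

Given $\rho\in R$, let $\Omega:=T\rho^{\otimes n}/\rho^{\otimes n}(T)$, and let $\omega$ be its one-coordinate marginal. The density $w:=d\omega/d\rho$ is bounded above and bounded away from zero.

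Let $\sigma$ be a state with $D(\omega\|\sigma)<\infty$, and put $L:=\log(d\omega/d\sigma)$. Then $\sigma\ge e^{-L}w\rho$, so by Jensen's inequality

$$\sigma^{\otimes n}(T)\ge\rho^{\otimes n}(T)\,\Omega\big((e^{-L}w)^{\otimes n}\big)\ge\exp\big(n[-s_n+D(\omega\|\rho)-D(\omega\|\sigma)]\big).$$

Therefore $0\ge G_T(\omega)\ge D(\omega\|\rho)-s_n$. It follows that

$$D(\omega\|\rho)+(r-\phi(\omega))_+\le D(\omega\|\rho)+r-b+\tfrac1n-G_T(\omega)\le s_n+r-b+\tfrac1n.$$

The same $\phi$ works for every $\rho\in R$. Letting $n\to\infty$ and then $b\nearrow r$ proves "$\ge$". ∎

## VI. Conclusion

For classical i.i.d. hypotheses, all four worst-case exponents follow from the finite-alphabet formulas once $D(\cdot\|S)$ is replaced by its polynomial minorants. These expressions are not finite-dimensional optimization problems in general, and Example IV.7 shows that the degree cannot be bounded in advance. They reduce to single-copy divergences in the situations described in Section IV.

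Our results do not cover non-commuting states, nor the relaxed and mixed i.i.d. exponents of [1]. We also do not know whether the terms $k^2$ and $\sqrt{n\log n}$ in Theorem III.3 are optimal. Although Theorem IV.1 fails for quantum systems, it would be interesting to know whether the dimension-independent bound in part 2 of Theorem III.4 holds on every von Neumann algebra.

## Appendix A: Proof of Lemma II.2

Let $L:=\log(d\omega/d\rho)$ and $L':=\log(d\omega/d\sigma)$. Put

$$\Sigma:=\sum_i(L(x_i)-a),\qquad \Sigma':=\sum_i(L'(x_i)-b).$$

The quantity to be bounded is at least $\omega^{\otimes n}(e^{-\Sigma_+-\Sigma'_+})$.

Let $Y:=L_++L'_+$ and $y:=2K+1$, so that $\omega(Y)\le y$ by (2). For $0<\theta\le1/(2y)$, put

$$w:=\frac1{1+\theta Y},\qquad Z:=\omega(w)\ge1-\theta y,\qquad \tau:=w\omega/Z.$$

Since $\omega\ge Z\tau$, Jensen's inequality gives the lower bound

$$Z^n\exp\big(-\tau^{\otimes n}(\Sigma_+)-\tau^{\otimes n}(\Sigma'_+)\big).\tag{A1}$$

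We have $1-w=\theta Yw$, so $(1-w)L_+\ge\theta wL_+^2$. By (2) with $M=\log(1/\theta)$,

$$\omega((1-w)L_-)\le\theta y\log(1/\theta)+\theta.$$

Insert these bounds and $\omega(L_-^2)\le1$ into $a\ge\omega(wL)+\omega((1-w)L)$. This gives

$$Z\,\tau(L+\theta L^2)\le a+\theta\big(2+y\log(1/\theta)\big).$$

Hence $\tau(L)+\theta\tau(L^2)\le a+\eta$, where $0<\eta=O_K(\theta\log(1/\theta))$.

Let $v:=n\tau(L^2)$ and $\Sigma_0:=\Sigma-\tau^{\otimes n}(\Sigma)$. Then $\tau^{\otimes n}(\Sigma_0^2)\le v$. For $v>0$,

$$\Sigma_+\le n\eta+(\Sigma_0-\theta v)_+\le n\eta+\frac{\Sigma_0^2}{4\theta v}.$$

Thus $\tau^{\otimes n}(\Sigma_+)\le n\eta+1/(4\theta)$, and this also holds if $v=0$. The same bound holds for $\Sigma'$. Taking $\theta:=1/(2y\sqrt{n\log n})$ in (A1) proves the lemma. ∎

## References

[1] M. Mosonyi, Zs. Szilágyi and M. Weiner, On the error exponents of binary state discrimination with composite hypotheses, IEEE Trans. Inf. Theory 68, 1032 (2022).

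[2] W. Hoeffding, Asymptotically optimal tests for multinomial distributions, Ann. Math. Statist. 36, 369 (1965).

[3] L. Birgé, Vitesses maximales de décroissance des erreurs et tests optimaux associés, Z. Wahrsch. Verw. Gebiete 55, 261 (1981).

[4] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee and Y. Peres, Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements, IEEE Trans. Inf. Theory 66, 5037 (2020).

[5] G. Tusnády, On asymptotically optimal tests, Ann. Statist. 5, 385 (1977).

[6] O. Zeitouni and M. Gutman, On universal hypotheses testing via large deviations, IEEE Trans. Inf. Theory 37, 285 (1991).

[7] R. Degenne and G. Serré, The optimal rates of sequential testing and bandit identification, arXiv:2612.05673.

[8] A. Ram and A. Ramdas, Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$, arXiv:2604.03218.

[9] P. E. Frenkel, M. Mosonyi, P. Vrana and M. Weiner, Error bounds for composite quantum hypothesis testing and a new characterization of the weighted Kubo-Ando geometric means, arXiv:2503.13379.

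[10] W. Hoeffding and J. Wolfowitz, Distinguishability of sets of distributions, Ann. Math. Statist. 29, 700 (1958).

[11] L. Le Cam and L. Schwartz, A necessary and sufficient condition for the existence of consistent estimates, Ann. Math. Statist. 31, 140 (1960).

[12] M. Larsson, J. Ruf and A. Ramdas, A complete characterization of testable hypotheses, arXiv:2601.05217.

[13] I. Csiszár, Sanov property, generalized I-projection and a conditional limit theorem, Ann. Probab. 12, 768 (1984).

[14] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. SODA (2012).

[15] V. Jain, F. Koehler and A. Risteski, Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective, Proc. STOC (2019).

[16] M. Berta, L. Gavalakis and I. Kontoyiannis, A third information-theoretic approach to finite de Finetti theorems, arXiv:2304.05360.

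[17] P. Eichelsbacher and U. Schmock, Large deviations of U-empirical measures in strong topologies and applications, Ann. Inst. H. Poincaré Probab. Statist. 38, 779 (2002).

[18] L. Gurvits, Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all, Electron. J. Combin. 15, R66 (2008).

[19] A. B. Owen, Empirical likelihood ratio confidence intervals for a single functional, Biometrika 75, 237 (1988).

[20] Y. Kitamura, Asymptotic optimality of empirical likelihood for testing moment restrictions, Econometrica 69, 1661 (2001).

[21] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19, 293 (1948).

[22] R. E. Blahut, Hypothesis testing and information theory, IEEE Trans. Inf. Theory 20, 405 (1974).

[23] A. S. Kechris, *Classical Descriptive Set Theory* (Springer, 1995).

[24] T. S. Han and K. Kobayashi, The strong converse theorem for hypothesis testing, IEEE Trans. Inf. Theory 35, 178 (1989).
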